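# SHARP LIMITS ON THE STABILITY OF A NEWTON-LIKE METHOD WITHOUT INVERSES UNDER HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the sequence of Newton-like iterates depends on its starting point, near a solution at which the derivative has a bounded right inverse. The derivative is $p$-Hölder, $0<p<1$, and its approximate right inverse has defect at most $b\|F(x)\|^q$, where $b>0$ and $q\ge p$. If $q<p/(1-p)$, the approximate inverse can be chosen so that the dependence is Lipschitz. If $q>p/(1-p)$, it can be chosen so that the dependence is Hölder with an explicit exponent $\kappa<1$, up to a logarithmic factor. Both statements hold in all real Banach spaces. For an open dense set of scalar equations, no deterministic inexact Newton method of the same accuracy has an exponent above $\kappa$. For randomized methods in finite dimensions we find the best worst-case exponent in the mean. It lies strictly between $\kappa$ and $1$.

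**AMS Subject Classification:** 65J15, 65H10, 49M15, 26A16

**Key Words:** Newton-like method, approximate right inverse, Hölder continuity, dependence on the starting point, lower bound

## 1. Introduction

This paper deals with the iterative solution of an equation

$$F(x)=0, \tag{1.1}$$

in which $F$ is a Fréchet-differentiable map from an open convex subset $D$ of a real Banach space $X$ into a real Banach space $Y$. Given uniformly bounded operators $G(x)\in L(Y,X)$, consider the Newton-like method

$$x_{n+1}=x_n-G(x_n)F(x_n)\quad(n\ge0). \tag{1.2}$$

Extending work of Jerome [9], Argyros [2] proved that (1.2) converges with order $1+p$ from starting points with small residual, provided that

$$\|F'(x)-F'(y)\|\le a\|x-y\|^p \tag{1.3}$$

and, for some $q\ge p$,

$$\|F'(x)G(x)-I\|\le b\|F(x)\|^q. \tag{1.4}$$

His local analysis at a simple solution $x^*$ bounds $\|x_n-x^*\|$ by $\|x_0-x^*\|$. It therefore compares a sequence of iterates with a constant one. We ask how far this can be improved to an estimate for any two sequences,

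$$\sup_{n\ge0}\|x_n-y_n\|\le C\|x_0-y_0\|^{\alpha}. \tag{1.5}$$

The closest earlier result is the sequential implicit function theorem of Dontchev and Rockafellar [7]. It gives (1.5) with $\alpha=1$ for Newton's method when the derivative is Lipschitz and invertible. A set-valued version appears in [1], and Beyn [3] studied the limit of the Gauss–Newton method for smooth underdetermined systems as a function of $x_0$. These results need at least a Lipschitz derivative. The theory of inexact Newton methods [6] allows Hölder derivatives, but treats one sequence at a time. We know of no earlier determination of the best exponent in (1.5) under (1.3) and (1.4).

For $0<p<1$ the answer is governed by $q$, although all $q\ge p$ give the same guaranteed order of convergence. Put

$$q^*=\frac p{1-p},\qquad m=\frac qp,\qquad \sigma_k=(1+p)^k+(m-1)p^k,\qquad \sigma=\min_{k=0,1,2,\dots}\sigma_k,$$

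and, for $q\ge q^*$,

$$\kappa=\frac{p\,\sigma}{m-1},\qquad \bar\kappa=\frac{\sigma}{m}. \tag{1.6}$$

Let $b>0$, and let $F'(x^*)$ have a bounded right inverse. We prove the following for starting points near $x^*$.

- If $p\le q<q^*$, a suitable $G$ gives (1.5) with $\alpha=1$.
- If $q>q^*$, a suitable $G$ gives every $\alpha<\kappa$. For an open dense set of scalar equations, no $G$ gives any $\alpha>\kappa$.
- If $q=q^*$, then for the same scalar equations $\alpha=1$ is attainable for large $b$ and not for small $b$.
- If $q>q^*$ and $X$ is finite-dimensional, a randomized method of the same accuracy attains $\alpha=\bar\kappa$ in the mean. For the same scalar equations this is best possible.

For $q>q^*$ we have $\kappa<\bar\kappa<1$, so demanding too accurate an inverse forces a loss of stability. For example, $p=\frac12$, $q=2$ gives $\kappa=\frac12$, $\bar\kappa=\frac34$, and $p=\frac13$, $q=1$ gives $\kappa=\frac13$, $\bar\kappa=\frac23$.

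## 2. Stability Analysis of Method (1.2)

Throughout, $0<p<1$, $q\ge p$ and $b>0$. We write

$$\rho=1+p,\qquad \gamma=m-q-1.$$

The number $\gamma$ has the sign of $q-q^*$, and

$$\sigma_0=m,\qquad \sigma_1=1+q,\qquad \sigma_{k+1}=\rho^k+p\sigma_k,\qquad m+\frac\gamma p=\frac{m-1}p. \tag{2.1}$$

If $q>q^*$, then $\sigma\le\sigma_1<m<(m-1)/p$, so $\kappa<\bar\kappa<1$. If $q=q^*$, then $\sigma_0=\sigma_1$, and convexity of $k\mapsto\sigma_k$ gives $\kappa=\bar\kappa=1$.

The lower bounds cover more than (1.2). Call a sequence in $D$ *admissible* if it satisfies the inexact Newton condition

$$\|F(x_n)+F'(x_n)(x_{n+1}-x_n)\|\le b\|F(x_n)\|^{1+q}\quad(n\ge0). \tag{2.2}$$

Under (1.4), every sequence (1.2) that stays in $D$ is admissible. A *method* is any map that assigns to each $x$ in a ball $U$ about $x^*$ an admissible sequence $\{x_n(x)\}$ with $x_0(x)=x$. It may have memory, and it may use complete knowledge of $F$. Its modulus of stability is

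$$\omega(\delta)=\sup_{x,y\in U,\ \|x-y\|\le\delta}\ \sup_{n\ge0}\|x_n(x)-x_n(y)\|.$$

In a *randomized method* the $x_n(x)$ are random variables on a common probability space, and for each $x$ the sequence is almost surely admissible. Its modulus $\bar\omega(\delta)$ is defined in the same way, with $\sup_n$ replaced by $\mathbf E\sup_n$.

Let $\mathcal F$ be the set of functions $f:[-1,1]\to\mathbb R$ with $p$-Hölder derivative, $f(0)=0$ and $f'(0)=1$. We metrize it by the $p$-Hölder seminorm of the derivative. Write $|J|$ for the length of an interval $J$. We call $f\in\mathcal F$ *rough* if, for some $c_0>0$,

$$|f'(J)|\ge c_0|J|^p\quad\text{for all compact intervals }J\subseteq[-1,1]. \tag{2.3}$$

Proposition 2.2 will show that the rough functions are open and dense. Our main result is the following.

**Theorem 2.1.** *Assume that $f\in\mathcal F$ is rough, and consider the equation $f(x)=0$ near $x^*=0$. Then:*

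(a) *If $q>q^*$, then for every method and every $\varepsilon>0$,*
$$\omega(\delta)\ge\delta^{\kappa+\varepsilon}\quad\text{for all sufficiently small }\delta.$$

(b) *If $q=q^*$, there is $b_0>0$ such that for $b<b_0$ every method has $\omega(\delta)/\delta\to\infty$ as $\delta\to0$.*

(c) *If $q>q^*$, there is $c>0$ such that every randomized method has $\bar\omega(\delta)\ge c\,\delta^{\bar\kappa}$ for all sufficiently small $\delta$.*

*Proof.* In all three cases $m>1$.

*Step 1. The Newton map.* Choose $r<1$ so that $\frac12\le f'\le2$ on $[-r,r]$, and put $T(x)=x-f(x)/f'(x)$. We claim that there are $c_1,C_1>0$ such that

$$c_1\xi|J|^p\le|T(J)|\le C_1\xi|J|^p,\qquad \xi=\max_{x\in J}|x|, \tag{2.4}$$

for all compact intervals $J\subseteq[-r,r]$. We use the identity

$$T(x)-T(y)=\frac{f(y)-f(x)-f'(x)(y-x)}{f'(x)}+\frac{f(y)\,(f'(x)-f'(y))}{f'(x)f'(y)}.$$

The first term has modulus at most $2a|x-y|^{1+p}$. The modulus of the second lies between $\frac18$ and $8$ times $|y|\,|f'(x)-f'(y)|$. Since $|J|\le2\xi$, the upper bound follows.

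For the lower bound, let $0<\lambda\le\frac14$. Take the subinterval $J'\subseteq J$ of length $\lambda|J|$ at an endpoint of modulus $\xi$. Then $|J'|\le2\lambda\xi$, and $|y|\ge\xi/2$ on $J'$. By (2.3),

$$|T(J')|\ge\Big(\frac{c_0}{16}-4a\lambda\Big)\xi|J'|^p.$$

A small fixed $\lambda$ gives (2.4).

Applying (2.4) to the interval between $0$ and $x$, we get $|T(x)|\le C_1|x|^\rho$. Decrease $r$ so that $C_1r^p\le\frac12$. Then $T$ maps $[-r,r]$ into itself.

*Step 2. A reference orbit.* There is $c_2>0$ such that for each $\xi\in(0,r]$ some orbit $t_{j+1}=T(t_j)$ satisfies

$$\xi/2\le t_0\le\xi,\qquad c_2u_j^\rho\le u_{j+1}\le C_1u_j^\rho,\qquad u_j=|t_j|. \tag{2.5}$$

To see this, fix a new $\lambda\in(0,\frac12]$ with $\lambda^{1-p}\le c_1/C_1$, and let $I_0=[(1-\lambda)\xi,\xi]$. Suppose that $|I_j|=\lambda\xi_j$, where $\xi_j=\max_{I_j}|x|$. Put $\xi_{j+1}=\max_{T(I_j)}|x|$. By Step 1,

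$$\tfrac12c_1\lambda^p\xi_j^\rho\le\xi_{j+1}\le C_1\xi_j^\rho,\qquad |T(I_j)|\ge c_1\lambda^p\xi_j^\rho\ge\lambda\xi_{j+1}.$$

Hence $T(I_j)$ contains a compact interval $I_{j+1}$ of length $\lambda\xi_{j+1}$ with an endpoint of modulus $\xi_{j+1}$. By compactness, some $t_0\in I_0$ has $T^j(t_0)\in I_j$ for all $j$. Since $\xi_j/2\le u_j\le\xi_j$, we obtain (2.5).

From now on $\xi$ is a small parameter, and only a fixed number of iterates is considered at a time. The positive constants $c,C$ may depend on that number, but not on $\xi$. In particular,

$$c\,\xi^{\rho^j}\le u_j\le C\xi^{\rho^j}. \tag{2.6}$$

*Step 3. Comparison of admissible sequences.* If $|x_j|\le r$, then (2.2) gives

$$|x_{j+1}-T(x_j)|\le2b\,(2|x_j|)^{1+q}. \tag{2.7}$$

Fix $M\ge0$. Let $\{x_j\}$ and $\{y_j\}$ be admissible, with $|x_0|,|y_0|\le2\xi$ and $|x_0-y_0|\le M\xi^m$. By (2.4) and (2.7), we have $|x_j|,|y_j|\le C\xi^{\rho^j}$ and

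$$|x_{j+1}-y_{j+1}|\le C\xi^{\rho^j}|x_j-y_j|^p+C\xi^{(1+q)\rho^j}.$$

Now $(1+q)\rho^j-\sigma_{j+1}=(q-p)(\rho^j-p^j)\ge0$. Induction with (2.1) therefore yields

$$|x_j-y_j|\le C\xi^{\sigma_j}, \tag{2.8}$$

where $C$ may depend on $M$.

*Step 4. Proof of* (c). Fix $k$ with $\sigma_k=\sigma$, and let $J_0=[t_0,t_0+Mu_0^m]$. For small $\xi$ this interval lies in $U\cap[\xi/2,2\xi]$. Since $t_j\in T^j(J_0)$, estimate (2.4) gives

$$|T^{j+1}(J_0)|\ge c_1u_j|T^j(J_0)|^p.$$

Thus there are $s,s'\in J_0$ with $|T^k(s)-T^k(s')|\ge cM^{p^k}\xi^\sigma$, where $c$ is independent of $M$.

Exact Newton sequences are admissible. We compare them with other admissible sequences having the same starting point, using the case $M=0$ of (2.8). It follows that any admissible sequences starting at $s$ and $s'$ differ at step $k$ by at least $(cM^{p^k}-2C)\xi^\sigma$, with $C$ also independent of $M$. Fix $M$ so large that this is at least $\xi^\sigma$, and choose $\xi$ by $M\xi^m=\delta$. Then $|s-s'|\le\delta$, and $\bar\omega(\delta)\ge(\delta/M)^{\bar\kappa}$.

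*Step 5. Nested intervals for a deterministic method.* If some function $s\mapsto x_j(s)$ is discontinuous, then $\omega$ is bounded below by a positive constant, and (a) and (b) hold. So assume that all these functions are continuous.

Keep $k$ with $\sigma_k=\sigma$, and fix $n\ge1$. Now define $M$, $h_j$ and $J_0$ by

$$\beta=2\cdot4^{1+q}b,\qquad c_1M^p=8\beta,\qquad h_j=Mu_j^m,\qquad J_0=[t_0,t_0+h_0].$$

Since $\sigma_j>\rho^j$, estimates (2.6) and (2.8) show that for small $\xi$,

$$u_j/2\le|x_j(s)|\le2u_j\qquad(s\in J_0,\ j\le n+k).$$

Let $J\subseteq J_0$ be a compact interval and $j<n+k$. By continuity $x_j(J)$ is an interval, so (2.4) and (2.7) give

$$|x_{j+1}(J)|\ge\tfrac12c_1u_j|x_j(J)|^p-2\beta u_j^{1+q}=\tfrac12c_1u_j|x_j(J)|^p-\tfrac14c_1u_jh_j^p.$$

Put $\nu_j=c_1u_jh_j^p/(4h_{j+1})$. We have shown that

$$|x_j(J)|\ge h_j\quad\Longrightarrow\quad|x_{j+1}(J)|\ge\tfrac14c_1u_j|x_j(J)|^p\ge\nu_jh_{j+1}. \tag{2.9}$$

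By (2.5) and $m\rho=m+q$, we have $\nu_j\ge cu_j^{1-m}\ge1$ for small $\xi$.

We construct $J_0\supseteq J_1\supseteq\dots\supseteq J_n$ with $|x_j(J_j)|\ge h_j$. This inequality holds for $j=0$. Given $J_j$, cut it into $\lfloor\nu_j\rfloor$ equal closed parts. By (2.9), their images under $x_{j+1}$ cover an interval of length at least $\nu_jh_{j+1}$. Hence one part, which we call $J_{j+1}$, has an image of length at least $h_{j+1}$. Since $|J_{j+1}|\le2|J_j|/\nu_j$,

$$\frac{|J_{j+1}|}{h_{j+1}}\le\theta u_j^\gamma\,\frac{|J_j|}{h_j},\qquad\theta=\frac{8M^{1-p}}{c_1}.$$

Consequently

$$|J_n|\le\theta^nh_n\prod_{j<n}u_j^\gamma,\qquad |x_n(J_n)|\ge h_n. \tag{2.10}$$

*Step 6. Proof of* (a) *and* (b). Let $\gamma>0$. By (2.1), (2.6) and (2.10),

$$|J_n|\le C\xi^{m\rho^n+\gamma(\rho^n-1)/p}=C\xi^{((m-1)\rho^n-\gamma)/p}.$$

Apply (2.9) to $J_n$ another $k$ times, without subdividing. Its hypothesis persists because $\nu_j\ge1$. By (2.1) we obtain $|x_{n+i}(J_n)|\ge c\,\xi^{\rho^n\sigma_i}$ for $0\le i\le k$. Therefore

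$$\omega\big(C\xi^{((m-1)\rho^n-\gamma)/p}\big)\ge c\,\xi^{\rho^n\sigma}$$

for all small $\xi$. That is, for all small $\delta$,

$$\omega(\delta)\ge c\,\delta^{\kappa_n},\qquad\kappa_n=\frac{p\sigma}{m-1-\gamma\rho^{-n}}.$$

Choosing $n$ with $\kappa_n<\kappa+\varepsilon$ proves (a).

Let $\gamma=0$. The number $\theta$ is independent of $n$ and $\xi$, and $\theta<1$ when $b$ is less than some $b_0>0$. By (2.10), $\omega(\delta_1)\ge\theta^{-n}\delta_1$ for $\delta_1=\theta^nh_n$. Since $U$ is convex, $\omega(\delta_1)\le\lceil\delta_1/\delta\rceil\,\omega(\delta)$. Thus $\omega(\delta)/\delta\ge\theta^{-n}/2$ for all $\delta\le\delta_1$. As $n$ is arbitrary, (b) follows. □

Functions with the two-sided Hölder behaviour required of $f'$ are well known to be abundant; see [5]. We include the short argument, which uses a series of Takagi–Landsberg type.

**Proposition 2.2.** *The rough functions form an open dense subset of $\mathcal F$.*

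*Proof.* A perturbation of size less than $c_0/2$ preserves (2.3) with constant $c_0/2$. This proves openness.

For a dyadic interval $J=[s,t]\subseteq[-1,1]$ of length at most $1$, let $\Lambda_J$ be the symmetric tent function of height $1$ supported on $J$. Put

$$d_J(g)=g\Big(\frac{s+t}2\Big)-\frac{g(s)+g(t)}2.$$

Then $d_J(\Lambda_J)=1$, and $d_J(\Lambda_{J'})=0$ for $J'\ne J$. Given $f\in\mathcal F$, let $w=\sum_J\pm|J|^p\Lambda_J$, where each sign agrees with that of $d_J(f')$ and is arbitrary if $d_J(f')=0$. We have $w(0)=0$ and

$$|w(x)-w(y)|\le\sum_{j\ge0}2^{1-jp}\min\{1,2^j|x-y|\}\le C|x-y|^p.$$

Also $|d_J(f'+\varepsilon w)|\ge\varepsilon|J|^p$ for every dyadic $J$ and every $\varepsilon>0$. Each nondegenerate interval contains a dyadic interval of at least a quarter of its length. Hence $f(x)+\varepsilon\int_0^xw$ is rough, and it tends to $f$ as $\varepsilon\to0$. □

The exponent $\kappa$ is attained, up to a logarithmic factor, by method (1.2) itself. The assumption on $B$ below is forced by (1.4), since one may take $B=G(x^*)$.

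**Theorem 2.3.** *Assume that (1.3) holds on $D$, that $F(x^*)=0$, and that $F'(x^*)B=I$ for some $B\in L(Y,X)$.*

*Then there are a bounded map $G$ satisfying (1.4) near $x^*$ and a ball $U$ about $x^*$ such that (1.2) converges to a solution, with order at least $1+p$, from every point of $U$. Moreover:*

(a) *If $q<q^*$, or if $q=q^*$ and $b$ is sufficiently large, then $\omega(\delta)\le C\delta$.*

(b) *If $q\ge q^*$, then $\omega(\delta)\le\delta^\kappa\,(\log(1/\delta))^C$ for all sufficiently small $\delta$.*

*Proof. Step 1. Construction of $G$.* We may take $x^*=0$ and $Y\ne\{0\}$. Put

$$P=I-BF'(0),\qquad\Phi(x)=Px+BF(x).$$

Then $P^2=P$, $PB=0$, $F'(0)P=0$ and $\Phi'(0)=I$. By the inverse function theorem, $\Phi$ has a local inverse $\Psi$ on a ball about $0$. Its derivative $\Psi'$ is $p$-Hölder there, with some constant $H>0$.

We have $P\Psi(w)=Pw$ and $F(\Psi(w))=F'(0)w$. Differentiation shows that $P\Psi'=P$, and that

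$$R(x)=\Psi'(\Phi(x))B \tag{2.11}$$

is a $p$-Hölder right inverse of $F'(x)$. For $\mu>0$ and $x$ near $0$, define

$$G(x)=\int_0^1\Psi'(w-t\tau v)B\,dt,\qquad w=\Phi(x),\quad v=BF(x),\quad\tau=\mu\|v\|^{m-1}, \tag{2.12}$$

with $\tau=\mu$ if $m=1$. Then $PG(x)=0$ and $\|G(x)-R(x)\|\le H\|B\|\mu^p\|v\|^q$. So (1.4) holds near $0$ if we define $\mu$ by

$$(\|F'(0)\|+1)\,H\|B\|^{1+q}\mu^p=b.$$

Note that $\mu\to\infty$ as $b\to\infty$, while $H$ does not depend on $b$.

*Step 2. One iteration.* Write $T_G(x)=x-G(x)F(x)=x-S(w,v,\tau)$, where

$$S(w,v,\tau)=\int_0^1\Psi'(w-t\tau v)v\,dt=\frac{\Psi(w)-\Psi(w-\tau v)}{\tau}.$$

The last expression applies when $\tau>0$. Let $(w,v,\tau)$ and $(\bar w,\bar v,\bar\tau)$ correspond to $x$ and $y$. Put $d=\|x-y\|$, and suppose that $\eta=\|v\|\ge\|\bar v\|$ and $\eta>0$. Below, $o(1)$ denotes a quantity that tends to zero as $x,y\to0$. We change the three arguments of $S$ in turn.

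First, $\|w-\bar w\|\le2d$ near $0$. The integral form of $S$ is $p$-Hölder in $w$ with constant $H\eta$. The quotient form gives $\|\partial_wS\|\le H\tau^{p-1}\eta^p=H\mu^{p-1}\eta^{-\gamma}$. Hence

$$\|S(w,v,\tau)-S(\bar w,v,\tau)\|\le2H\,g(\eta,d),\qquad g(\eta,d)=\min\{\eta d^p,\ \mu^{p-1}\eta^{-\gamma}d\}.$$

Second, $\partial_vS=\Psi'(\bar w-\tau v)=I+o(1)$, uniformly on the segment from $v$ to $\bar v$. Hence

$$S(\bar w,v,\tau)-S(\bar w,\bar v,\tau)=v-\bar v+o(1)d=(I-P)(x-y)+o(1)d.$$

Third, $\partial_\tau S(\bar w,\bar v,\tau)=[\Psi'(\bar w-\tau\bar v)\bar v-S(\bar w,\bar v,\tau)]/\tau$ has norm at most $H\tau^{p-1}\|\bar v\|^{1+p}$. Hence

$$\|S(\bar w,\bar v,\tau)-S(\bar w,\bar v,\bar\tau)\|\le\frac Hp\|\bar v\|^{1+p}(\tau^p-\bar\tau^p)\le\frac{H\mu^p}p\big(\eta^{1+q}-\|\bar v\|^{1+q}\big)=o(1)d.$$

Adding these estimates, we obtain on a sufficiently small ball

$$\|T_G(x)-T_G(y)\|\le\|P(x-y)\|+\tfrac14d+2H\,g(\eta,d). \tag{2.13}$$

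This also holds for $\eta=0$, with $g(0,d)=0$. Indeed, $x$ and $y$ are then fixed by $T_G$, and $(I-P)(x-y)=o(1)d$.

*Step 3. Convergence, and proof of* (a). As in [2], conditions (1.3) and (1.4) give

$$\|F(T_G(x))\|\le b\|F(x)\|^{1+q}+a\|G(x)F(x)\|^{1+p}.$$

The norms $\|F(x)\|$ and $\|BF(x)\|$ are comparable. So there is $K\ge1$ with $K\|BF(T_G(x))\|\le(K\|BF(x)\|)^\rho$ near $0$. Each step has length at most a fixed multiple of the residual. For a small enough $U$, it follows by induction that the iterates remain in the ball where (2.13) holds. They converge to a solution with the stated order. We may also assume that $K\|BF\|\le\frac12$ on $U$.

Take two sequences with $\|x_0-y_0\|\le\delta$, and put

$$d_n=\|x_n-y_n\|,\qquad\eta_n=\max\{\|BF(x_n)\|,\|BF(y_n)\|\}.$$

Since $PG=0$, we have $P(x_n-y_n)=P(x_0-y_0)$. Therefore

$$K\eta_{n+1}\le(K\eta_n)^\rho,\qquad d_{n+1}\le\|P\|\delta+\tfrac14d_n+2H\,g(\eta_n,d_n). \tag{2.14}$$

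The last term is at most $d_n/4$ if $\gamma<0$ and $U$ is small. The same is true if $\gamma=0$ and $8H\mu^{p-1}\le1$. In both cases $d_n\le(1+2\|P\|)\delta$ for all $n$, which proves (a).

*Step 4. Proof of* (b). Let $\gamma\ge0$, and define

$$\Delta_0=(1+4\|P\|)\delta,\qquad\Delta_{n+1}=\max\{\Delta_n,\ 4H\,g(\eta_n,\Delta_n)\}.$$

Induction with (2.14) gives $d_n\le\Delta_n$. If $\Delta_{n+1}>\Delta_n$, then $4H\eta_n>\delta^{1-p}$. Since $\eta_n\le2^{-\rho^n}$, this happens for only $N\le C\log\log(1/\delta)$ indices $n_0<\dots<n_{N-1}$. We may assume $N\ge1$. Put

$$E_i=\log\frac1{K\eta_{n_i}},\qquad L_i=\log\frac1{\Delta_{n_i}}\quad(i<N),\qquad L_N=\log\frac1{\sup_n\Delta_n}.$$

For small $\delta$ we have $L_0=\log(1/\Delta_0)>0$. Also $E_i>0$, $E_{i+1}\ge\rho E_i$, and

$$L_{i+1}\ge L_i-\gamma E_i-C,\qquad L_{i+1}\ge pL_i+E_i-C. \tag{2.15}$$

Let $E=pL_0/(m-1)$. Let $j$ be the first index with $E_j\ge E$, and put $z=\min\{E_j,\rho E\}$. If there is no such index, put $j=N$ and $z=\rho E$. In both cases

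$$E\le z\le\rho E,\qquad E_i\le\rho^{i-j}z\quad(i<j),\qquad E_i\ge\rho^{i-j}z\quad(j\le i<N).$$

Use the first inequality of (2.15) for $i<j$, and the second for the remaining $k=N-j$ indices. Since $\sum_{i\ge1}\rho^{-i}=1/p$ and $\sum_{i=0}^{k-1}p^{k-1-i}\rho^i=\rho^k-p^k$, we get

$$L_N+CN\ge p^k\Big(L_0-\frac{\gamma z}p\Big)+(\rho^k-p^k)z.$$

The right side is affine in $z$. At $z=E$ the first bracket equals $mE$, and the value is $\sigma_kE$. At $z=\rho E$ the first bracket equals $(1+q)E$, and the value is $\sigma_{k+1}E$. Hence

$$L_N+CN\ge\sigma E=\kappa L_0.$$

Thus $\sup_nd_n\le e^{CN}\Delta_0^\kappa$, and the bound on $N$ gives (b). □

Step 5 in the proof of Theorem 2.1 relies on continuity. A randomized method can avoid that obstruction by making jumps of small probability. We use rounding to a randomly shifted grid, a standard device (see, e.g., [8]). Stability of randomized algorithms is measured in a similar way in [10].

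**Theorem 2.4.** *Under the hypotheses of Theorem 2.3, assume also that $X$ is finite-dimensional and $q\ge q^*$. Then some randomized method satisfies $\bar\omega(\delta)\le C\delta^{\bar\kappa}$ for all sufficiently small $\delta$.*

*Proof.* Identify $X$ with $\mathbb R^\ell$. Let $\zeta$ and $Z$ be independent and uniformly distributed on $[0,1)$ and $[0,1)^\ell$, and let $\mu>0$ be small. If $F(x)=0$, put $\hat x=x$. Otherwise let $h=h(x)$ be the largest number of the form $2^{j+\zeta}$, $j\in\mathbb Z$, not exceeding $\mu\|F(x)\|^m$, and put

$$\hat x=h\,(\lfloor x/h+Z\rfloor-Z),$$

with the integer part taken in each coordinate. Then $\|\hat x-x\|\le C\mu\|F(x)\|^m$.

With $R$ as in (2.11), the map $T_R(x)=x-R(x)F(x)$ satisfies

$$\|T_R(x)-T_R(y)\|\le C\big(\|x-y\|+\|F(x)\|\,\|x-y\|^p\big) \tag{2.16}$$

near $x^*$. For $x$ in a small ball $U$, define $x_0(x)=x$ and $x_n(x)=T_R^n(\hat x)$ for $n\ge1$. These iterates stay near $x^*$ and converge, as in the preceding proof.

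The left side of (2.2) vanishes for $n\ge1$. For $n=0$ it equals

$$\|F'(x)(T_R(\hat x)-T_R(x))\|\le C\big(\mu\|F(x)\|^m+\mu^p\|F(x)\|^{1+q}\big).$$

Since $m\ge1+q$, the sequence is admissible when $\mu$ is small. Fix such a $\mu$.

Let $\|x-y\|\le\delta$, and put $\eta=\max\{\|F(x)\|,\|F(y)\|\}$ and $\xi=\max\{\eta,\delta^{1/m}\}\le1$. By (2.16), the distances $d_n=\|T_R^n(\hat x)-T_R^n(\hat y)\|$ satisfy

$$d_0\le C\xi^m,\qquad d_{n+1}\le C_n\big(d_n+\xi^{\rho^n}d_n^p\big).$$

For $i\le n$ we have $\rho^n+p\sigma_i\ge\sigma_{i+1}$. Induction gives $d_n\le C_n'\,\xi^{\min\{\sigma_0,\dots,\sigma_n\}}$. Fix $n_0$ with $\rho^{n_0}\ge\sigma$. After step $n_0$, each sequence moves by at most $C\xi^\sigma$ in total. So $\sup_nd_n\le C\xi^\sigma$, and

$$\mathbf E\sup_n\|x_n(x)-x_n(y)\|\le\delta+C\xi^\sigma\Pr(\hat x\ne\hat y). \tag{2.17}$$

If $\delta\ge\eta^m$, the right side is at most $C\delta^{\sigma/m}$.

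Suppose that $\delta<\eta^m$. If $U$ is small, both residual norms lie in $[\eta/2,\eta]$. Then

$$\Pr(h(x)\ne h(y))\le m\,\big|\log_2\|F(x)\|-\log_2\|F(y)\|\big|\le C\delta/\eta.$$

For each $\zeta$ with $h(x)=h(y)$, the common mesh is at least $\mu\eta^m/2$. The shift $Z$ then separates $x$ from $y$ with probability at most $C\delta/\eta^m$. Since $\sigma\le m$ and $\eta>\delta^{1/m}$, the right side of (2.17) is at most $\delta+C\delta\eta^{\sigma-m}\le C\delta^{\sigma/m}$. □

**Remark 2.5.** (a) When $F(x)\ne0$, the step $s=G(x)F(x)$ defined by (2.12) solves

$$\frac{F(x)-F(x-\tau s)}{\tau}=F(x).$$

This is the Newton equation with the directional derivative replaced by a difference quotient, as in the methods analyzed by Brown [4].

(b) If $Y=\mathbb R^\ell$, the classical forward-difference Jacobian (see [11]) also gives Theorem 2.3. Let $A(x,h)$ have columns $[F(x+hBe_i)-F(x)]/h$, let $A(x,0)=F'(x)B$, and put

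$$G(x)=B\,A\big(x,\mu\|BF(x)\|^{q/p}\big)^{-1}.$$

The calculations made for $S$ give, for $0\le\bar h\le h$ and $h>0$,

$$\|A(x,h)-A(y,h)\|\le C\min\{d^p,h^{p-1}d\},\qquad\|A(y,h)-A(y,\bar h)\|\le C(h^p-\bar h^p).$$

The case $\bar h=0$ yields (1.4), with $\mu^p$ proportional to $b$. The identity

$$T_G(x)-T_G(y)=x-y-G(x)(F(x)-F(y))-(G(x)-G(y))F(y)$$

yields (2.13), with another constant independent of $b$ in place of $H$. Since $PG=0$, Steps 3 and 4 of that proof apply unchanged.

(c) We have not used the uniqueness assertion in [2, Theorem 2.1], which needs an injectivity assumption. The map $F(s,t)=s$ with $Gy=(y,0)$ satisfies (1.3) and (1.4) and has a line of zeros.

(d) The lower bounds concern the iterates, not their limit, which in the scalar case is $x^*$ for all nearby starting points. We have not determined the best logarithmic factor in Theorem 2.3(b). Nor have we determined the best worst-case exponent for randomized methods in infinite dimensions, which lies between $\kappa$ and $\bar\kappa$ when all Banach spaces are allowed.
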